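\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[nohead]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\textsc{Why Can One Not Estimate the Unconditional Distribution of
Post-Model-Selection Estimators? A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb and P\"otscher showed that the distribution function of a
post-model-selection estimator, evaluated at any given point, typically admits
no locally uniformly consistent estimator. We give a short and self-contained
proof of their theorem in its full generality. The main difficulty is to show
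that the estimand varies with the local parameter. We settle this by
interchanging two independent normal random variables. The argument needs
neither the formulae for the finite-sample and limit distributions of the
estimator nor the result on differential equations with advanced and retarded
arguments used in the original proof. The corresponding theorem for procedures
like AIC follows at once. A supplementary argument raises the minimax lower
bound in both theorems from $1/2$ to $1$.

\medskip
{\footnotesize\noindent\textsc{AMS Mathematics Subject Classification 2020:}
62F10, 62F12, 62J05, 62C20.}
\end{abstract}

\section{Introduction and Overview}\label{s1}

When the same data serve to choose a regression model and to fit it, the
resulting estimator is in general not normally distributed, and the
distribution of its error depends on the unknown regression coefficients. It is
natural to try to estimate this distribution. Leeb and P\"otscher (2008,
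Theorem 2.3) proved that, apart from an exceptional uncorrelated case, every
such attempt fails to be uniformly consistent, even over neighborhoods that
shrink like $n^{-1/2}$. We refer to their paper as LP and follow the numbering
of its arXiv version.

A parallel result for the conditional distribution is given in Leeb and
P\"otscher (2006b), and shrinkage estimators are treated in Leeb and P\"otscher
(2006a). Short arguments are available in more special situations. P\"otscher
and Leeb (2009) consider thresholding estimators in the Gaussian location
model, where the distribution has an atom that moves with the parameter; see
also P\"otscher and Schneider (2009). P\"otscher (2006, Theorem 13) considers
an average of two models that differ by one asymptotically orthogonal
regressor. These arguments do not cover the theorem in LP, which allows for
correlated regressors, a sequence of tests, a vector-valued parameter of
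interest, and an arbitrary argument of the cumulative distribution function
(cdf). We know of no proof of that theorem other than the original one.

The original proof starts from the limit distribution under local
alternatives, obtained in Leeb (2006), and rewrites it with the help of results
from Leeb (2005) and Leeb and P\"otscher (2006b). If the limit cdf at the given
argument did not depend on the local parameter, a certain integral equation
would have a non-trivial solution. This is excluded by a case distinction, in
which the monotone case rests on Leeb (2002). The lower bounds are then taken
from the general theory in Leeb and P\"otscher (2006a). [As LP point out, their
proof can be shortened if only the theorem is wanted. The shortened version
still has all the ingredients just listed.]

To explain our argument, suppose that a single test is performed and that the
error variance is known. In suitable coordinates the test accepts the smaller
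model if $|W-x|<c$, where $W$ is standard normal and $x$ is the local
parameter. The scaled estimation error is $S+bx$ upon acceptance and $S+bW$
upon rejection, where $b\neq0$ is a fixed vector and $S$ is independent of $W$.
With $F(x)=\PP(S+bx\le t)$, the cdf of the error at $t$ is thus
$\EE F(W)+D(x)$, where
\begin{equation}\label{D}
D(x)=\EE\left[(F(x)-F(W))\,\one(|W-x|<c)\right].
\end{equation}
Now replace $x$ by an independent copy $V$ of $W$. The acceptance region is
symmetric in parameter and noise, and so interchanging the two gives
\begin{equation}\label{dirichlet}
\mathrm{Cov}(F(V),D(V))
=\tfrac12\,\EE\left[(F(V)-F(W))^2\,\one(|V-W|<c)\right].
\end{equation}
The right-hand side is positive unless $F$ is constant almost everywhere. Hence
$D$ varies whenever $F$ does, and neither monotonicity nor continuity of $F$
matters. Because this reasoning is insensitive to null sets of values of $x$,
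the general problem can be reduced to it by Slutsky's lemma, and convergence in
total variation is not needed. All three lower bounds then follow from one
application of the Cauchy--Schwarz inequality.

Several ideas used below are due to others. From LP we take the strategy of
finding nearby parameters with distant estimands, the device of making one
coefficient large in order to isolate a single test, and the reduction of
AIC-like procedures to one test. The function (\ref{D}) appears, up to an
additive constant, in their Lemma A.1, and our orthogonal coordinates are a
finite-sample version of a representation in their Appendix A. Identity
(\ref{dirichlet}) is the standard formula for the Dirichlet form of a
reversible Markov chain (Levin and Peres (2017, Chapter 13)), also familiar
from the method of exchangeable pairs (Stein (1986)). Lemma \ref{twopoint} is a
two-point argument in the tradition of Le Cam (1973) and is in substance a
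special case of results in Leeb and P\"otscher (2006a, Section 3). For similar
uses of the Cauchy--Schwarz inequality see Brown and Low (1996) and Duchi and
Ruan (2018). What we add is the use of (\ref{dirichlet}) in this problem, the
direct reduction that it permits, and the improved constant.

Section \ref{s2} describes the framework and states the theorem. Section
\ref{s3} deals with other selection procedures, Section \ref{s4} contains the
improved constant and some remarks, and Section \ref{s5} concludes. The
complete proof of the theorem consists of Appendices \ref{aa} and \ref{ab}; the
extensions are proved in Appendix \ref{ac}. Inequalities between vectors are
meant coordinatewise, a prime denotes the transpose, $\|\cdot\|$ is the
Euclidean norm, $e_p$ is the $p$-th standard basis vector (with $e_0=0$), and
$\Phi$ is the standard normal cdf. `Almost every' (a.e.) refers to Lebesgue
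measure. Empty sums equal zero and empty products equal one.

\section{Results for a `General-to-Specific' Model Selection
Procedure}\label{s2}

\subsection{The Estimator and Its Distribution}

Let
\[
Y=X\theta+u,\qquad u\sim N(0,\sigma^2I_n),\quad 0<\sigma<\infty,
\]
where $X$ is a non-random $n\times P$ matrix of rank $P$, $1\le P<n$, and
$X'X/n$ converges to a non-singular matrix $Q$. Write $P_{n,\theta,\sigma}$ for
the distribution of $Y$. For $0\le p\le P$, the model $M_p$ consists of the
vectors in $\R^P$ whose last $P-p$ coordinates vanish, and
$\tilde\theta(p)\in M_p$ is the least-squares estimator in that model. The
first $p$ columns of a matrix $X$ are denoted by $X[p]$, and the leading
$p\times p$ block of a square matrix $Q$ by $Q[p:p]$. Put
$\hat\sigma^2=\|Y-X\tilde\theta(P)\|^2/(n-P)$, $T_0=0$, and
\[
T_p=\frac{\tilde\theta_p(p)}
{\hat\sigma\,\left([(X[p]'X[p])^{-1}]_{p,p}\right)^{1/2}}
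\qquad(0<p\le P).
\]
Fix a minimal order $\cO$, $0\le\cO<P$, and critical values $0<c_p<\infty$ for
$\cO<p\le P$, and set $c_{\cO}=0$. The selected order and the
post-model-selection estimator are
\[
\hat p=\max\{p:\ \cO\le p\le P,\ |T_p|\ge c_p\},\qquad
\tilde\theta=\tilde\theta(\hat p).
\]
For a non-random $k\times P$ matrix $A$ of rank $k\ge1$, the quantity to be
estimated is
\[
G_{n,\theta,\sigma}(t)
=P_{n,\theta,\sigma}\left(\sqrt nA(\tilde\theta-\theta)\le t\right)
\qquad(t\in\R^k).
\]
The vector $C_\infty^{(p)}=A[p]Q[p:p]^{-1}e_p$ is proportional to the
asymptotic covariance of $A\tilde\theta(p)$ and $\tilde\theta_p(p)$.

\subsection{The Impossibility Result}

An estimator $\hat G_n(t)$ is any real-valued measurable function of the data.
For given $\sigma$ and $t$ we abbreviate its probability of error by
\[
r_n(\vartheta,\delta)=P_{n,\vartheta,\sigma}
\left(|\hat G_n(t)-G_{n,\vartheta,\sigma}(t)|>\delta\right).
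\]
The following is Theorem 2.3 of LP.

\begin{theorem}\label{main}
Assume that $C_\infty^{(q)}\ne0$ for some $q$ with $\cO<q\le P$, and let $q^*$
be the largest such index. Let $0<\sigma<\infty$ and $t\in\R^k$. There are
positive finite constants $\delta_0$ and $\rho_0$, depending only on $t$, $Q$,
$A$, $\sigma$, and the critical values, such that the following statements hold
for every $\theta\in M_{q^*-1}$, with
\[
\Theta_n=\{\vartheta\in M_{q^*}:\ \|\vartheta-\theta\|<\rho_0/\sqrt n\}.
\]
Every estimator with $r_n(\theta,\delta)\to0$ for each $\delta>0$, and hence
every consistent estimator, satisfies
\begin{equation}\label{a}
\lim_{n\to\infty}\ \sup_{\vartheta\in\Theta_n}r_n(\vartheta,\delta_0)=1.
\end{equation}
Furthermore, with the infima taken over all estimators,
\begin{equation}\label{b}
\liminf_{n\to\infty}\ \inf_{\hat G_n(t)}\ \sup_{\vartheta\in\Theta_n}
r_n(\vartheta,\delta_0)>0
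\end{equation}
and
\begin{equation}\label{c}
\sup_{\delta>0}\ \liminf_{n\to\infty}\ \inf_{\hat G_n(t)}\
\sup_{\vartheta\in\Theta_n}r_n(\vartheta,\delta)\ge\frac12 .
\end{equation}
\end{theorem}

\section{Extension to AIC and Related Procedures}\label{s3}

Consider now any family of candidate models, not necessarily nested, each
obtained by setting some coordinates of $\theta$ to zero. Assume that it
contains the full model $\R^P$ and, for some $i$, the model
$M_*=\{\theta:\theta_i=0\}$. Let $\hat M$ be a data-driven choice from the
family, let $\bar\theta$ be the least-squares estimator in $\hat M$, and put
\[
K_{n,\theta,\sigma}(t)
=P_{n,\theta,\sigma}\left(\sqrt nA(\bar\theta-\theta)\le t\right).
\]
Write $T_*$ for the $t$-statistic for $\theta_i=0$ in the full model and
$\triangle$ for the symmetric difference. We require that, for some
$0<c<\infty$,
\begin{equation}\label{cond}
P_{n,\theta,\sigma}\left(\{\hat M=\R^P\}\triangle\{|T_*|\ge c\}\right)
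+P_{n,\theta,\sigma}\left(\{\hat M=M_*\}\triangle\{|T_*|<c\}\right)\to0
\end{equation}
for every $\sigma$ and every $\theta\in M_*$ with exactly $P-1$ non-zero
coordinates. This condition comes from Section 3 of LP, where it is observed
that AIC satisfies it with $c=\sqrt2$. The next result is their Theorem 3.1.

\begin{theorem}\label{aic}
Assume (\ref{cond}) and $AQ^{-1}e_i\ne0$. Let $0<\sigma<\infty$ and
$t\in\R^k$. There are positive finite constants $\delta_0$ and $\rho_0$,
depending only on $t$, $Q$, $A$, $\sigma$, and $c$, such that for every
$\theta\in M_*$ with exactly $P-1$ non-zero coordinates the conclusions of
Theorem \ref{main} hold with $K$ in place of $G$ and $\R^P$ in place of
$M_{q^*}$.
\end{theorem}

\section{Remarks and a Sharper Bound}\label{s4}

The constant $1/2$ in (\ref{c}) arises from comparing only two parameter
values. A comparison of many values gives the best possible constant. This
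result is not used in the proofs of the two theorems.

\begin{proposition}\label{sharp}
In Theorems \ref{main} and \ref{aic} the constants can be chosen so that, in
addition, the left-hand side of (\ref{c}) equals $1$.
\end{proposition}

\begin{remark}\normalfont
The extensions in Remarks 4.2 and 4.3 of LP can be read off from the proof.
Critical values $c_{n,p}$ converging to $c_p\in(0,\infty)$ are allowed, since we
only use that $c_{n,p}\hat\sigma/\sigma\to c_p$ in probability. Randomized
estimators are covered, since adjoining an independent randomization to the
sample leaves the likelihood ratio in Lemma \ref{twopoint} unchanged.
\end{remark}

\begin{remark}\normalfont
The longer analysis in LP provides information beyond the two theorems, such as
a uniformly consistent estimator in the uncorrelated case and the refinement of
(\ref{b}) in their Remark 2.4. We do not reprove those results.
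\end{remark}

\section{Conclusions}\label{s5}

The impossibility of estimating the cdf of a post-model-selection estimator at
a given point can be traced to a symmetry: the acceptance region of a two-sided
test is unchanged when the noise and the local parameter are interchanged. This
forces the cdf to vary over parameter values that the data cannot reliably
distinguish, and the lower bounds follow from that variation alone.

\appendix

\section{Two Auxiliary Lemmas}\label{aa}

\begin{lemma}\label{swap}
Let $F:\R\to\R$ be bounded and measurable, let $c>0$, and define $D$ by
(\ref{D}) with $W$ standard normal. If $D$ is a.e.\ constant, then so is $F$.
\end{lemma}

\textbf{Proof of Lemma \ref{swap}:} Let $V$ be an independent copy of $W$ and
put $H=(F(V)-F(W))\one(|V-W|<c)$. Then $\EE(H\mid V)=D(V)$ and
$\EE(H\mid W)=-D(W)$. If $D=d$ a.e., then $d=\EE H=-d$, so that $d=0$ and
\[
\EE H^2=\EE[(F(V)-F(W))H]=2\,\EE[F(V)D(V)]=0.
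\]
Thus $F(v)=F(w)$ for a.e.\ pair $(v,w)$ with $|v-w|<c$. Hence $F$ is a.e.\
constant on each open interval of length $c$, and overlapping intervals have
the same constant.\eop

\begin{lemma}\label{twopoint}
Let $\Theta_n\subseteq\R^P$ be convex sets of diameter $O(n^{-1/2})$ containing
$\theta$, let $\varphi_n:\Theta_n\to\R$, and let $\delta_0>0$. Suppose that for
all large $n$ there are $\alpha_n,\beta_n\in\Theta_n$ with
$|\varphi_n(\alpha_n)-\varphi_n(\beta_n)|>4\delta_0$. Then the conclusions of
Theorem \ref{main} hold with $\varphi_n(\vartheta)$ in place of
$G_{n,\vartheta,\sigma}(t)$.
\end{lemma}

\textbf{Proof of Lemma \ref{twopoint}:} For $\alpha,\beta\in\Theta_n$ put
$d=\|X(\alpha-\beta)\|^2/\sigma^2$. Since $X'X/n$ converges, $d\le\kappa$ for a
constant $\kappa$ not depending on $n$, $\alpha$, or $\beta$. Under
$P_{n,\alpha,\sigma}$ the likelihood ratio
$\Lambda=dP_{n,\beta,\sigma}/dP_{n,\alpha,\sigma}$ is log-normal with mean $1$
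and variance $e^d-1$. The Cauchy--Schwarz inequality, applied to
$(\Lambda-1)\one_E$, gives for every event $E$
\begin{equation}\label{cs}
P_{n,\beta,\sigma}(E)\le P_{n,\alpha,\sigma}(E)
+\sqrt{(e^d-1)P_{n,\alpha,\sigma}(E)}.
\end{equation}
If $|\varphi_n(\alpha)-\varphi_n(\beta)|>2\delta$, an estimate within $\delta$
of $\varphi_n(\beta)$ misses $\varphi_n(\alpha)$ by more than $\delta$. In that
case (\ref{cs}) shows that every estimator satisfies
\begin{equation}\label{two}
1\le r_n(\beta,\delta)+r_n(\alpha,\delta)
+\sqrt{(e^d-1)\,r_n(\alpha,\delta)}.
\end{equation}
We apply this to three pairs of points, with $n$ large.

For (\ref{a}), take $\alpha=\theta$ and choose $\beta\in\{\alpha_n,\beta_n\}$
with $|\varphi_n(\beta)-\varphi_n(\theta)|>2\delta_0$. Then
$r_n(\theta,\delta_0)\to0$ forces $r_n(\beta,\delta_0)\to1$.

For (\ref{b}), take $\alpha=\alpha_n$ and $\beta=\beta_n$. As $r\le\sqrt r$ on
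$[0,1]$, we get $\sup_{\Theta_n}r_n(\cdot,\delta_0)\ge(2+e^{\kappa/2})^{-2}$.

For (\ref{c}), cut the segment from $\alpha_n$ to $\beta_n$ into $m$ equal
pieces. The endpoints $\alpha,\beta$ of some piece satisfy
$|\varphi_n(\alpha)-\varphi_n(\beta)|>4\delta_0/m$ and $d\le\kappa/m^2$. Hence
$2\sup_{\Theta_n}r_n(\cdot,\delta_0/m)\ge1-(e^{\kappa/m^2}-1)^{1/2}$, and $m$
is arbitrary.\eop

\section{Proof for Section \ref{s2}}\label{ab}

\textbf{Proof of Theorem \ref{main}:} Write $q=q^*$. We construct the two
points required in Lemma \ref{twopoint}.

\medskip
\emph{Step 1: Orthogonal coordinates.} By Gram--Schmidt, $X=\sqrt n\,UR_n$,
where $U'U=I_P$ and $R_n$ is upper triangular with positive diagonal. As the
Cholesky factor is continuous, $R_n\to R$ with $R'R=Q$. These triangular
matrices and their inverses map each $M_p$ onto itself. Let $b_{n,p}$ and $b_p$
be the $p$-th columns of $\sigma AR_n^{-1}$ and $\sigma AR^{-1}$, so that
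$b_{n,p}\to b_p$. By triangularity, $Q[p:p]^{-1}e_p=R[p:p]^{-1}e_p/R_{p,p}$,
and therefore $b_p=\sigma R_{p,p}C_\infty^{(p)}$. Thus $b_q\ne0$, and $b_p=0$
for $p>q$.

If $\vartheta$ is the true parameter, then $U'Y/\sigma=Z+\mu$ with
$Z=U'u/\sigma\sim N(0,I_P)$ and $\mu=\sqrt nR_n\vartheta/\sigma$. Least squares
in $M_p$ retains the first $p$ coordinates, that is,
$\sqrt nR_n\tilde\theta(p)/\sigma=\sum_{j\le p}(Z_j+\mu_j)e_j$. With
$s=\hat\sigma/\sigma$ it follows that
\begin{equation}\label{canon}
T_p=\frac{Z_p+\mu_p}{s}\quad(p\geq 1),\qquad
\sqrt nA(\tilde\theta-\vartheta)
=\sum_{p\le\hat p}b_{n,p}Z_p-\sum_{p>\hat p}b_{n,p}\mu_p .
\end{equation}
Here $(n-P)s^2\sim\chi^2_{n-P}$ for every $\vartheta$, so $s\to1$ in
probability.

\medskip
\emph{Step 2: Isolating the $q$-th test.} For $L>0$ and $x\in\R$, let the true
parameter be
\[
\vartheta_n(x)=\theta+\sigma n^{-1/2}R_n^{-1}(Le_{q-1}-xe_q)\in M_q .
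\]
Since $\theta\in M_{q-1}$, we have $\mu_q=-x$ and $\mu_p=0$ for $p>q$. Moreover,
\begin{equation}\label{low}
\limsup_{n\to\infty}P_{n,\vartheta_n(x),\sigma}(\hat p<q-1)\le\Phi(c_{q-1}-L).
\end{equation}
Indeed, the event is empty if $q-1=\cO$. Otherwise it implies
$|Z_{q-1}+\mu_{q-1}|<c_{q-1}s$, where
$\mu_{q-1}=L+\sqrt n(R_n)_{q-1,q-1}\theta_{q-1}/\sigma$ either equals $L$ or
tends to $\pm\infty$.

Outside the event in (\ref{low}), the estimation error in (\ref{canon})
coincides with
\begin{equation}\label{err}
\sum_{p<q}b_{n,p}Z_p
+b_{n,q}\bigl(x\one(\hat p<q)+Z_q\one(\hat p\ge q)\bigr)
+\sum_{q<p\le\hat p}b_{n,p}Z_p .
\end{equation}
The last sum tends to zero in probability. Since $s\to1$, the symmetric
difference of $\{\hat p<q\}$ and
\[
E_x=\{|Z_q-x|<c_q,\ \text{and }|Z_p|<c_p\text{ for all }p>q\}
\]
has probability tending to zero. By Slutsky's lemma, (\ref{err}) therefore
converges in distribution to
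\[
N_x=S+b_q\left(x\one_{E_x}+Z_q\one_{E_x^c}\right),\qquad
\text{where }S=\sum_{p<q}b_pZ_p .
\]
The vector $S+b_qZ_q=\sigma AR^{-1}Z$ is normal with non-singular covariance
matrix $\sigma^2AQ^{-1}A'$. It thus lies on the boundary of $\{y:y\le t\}$ with
probability zero. By Fubini's theorem the same is true of $S+b_qx$, and hence
of $N_x$, for all $x$ in a set $\mathcal X\subseteq\R$ with null complement.
For such $x$, the cdf of (\ref{err}) at $t$ converges to $g(x)=\PP(N_x\le t)$.
Together with (\ref{low}) this gives
\begin{equation}\label{approx}
\limsup_{n\to\infty}|G_{n,\vartheta_n(x),\sigma}(t)-g(x)|\le\Phi(c_{q-1}-L)
\qquad(x\in\mathcal X).
\end{equation}
Neither $g$ nor $\mathcal X$ depends on $\theta$ or $L$.

\medskip
\emph{Step 3: Choice of the two points.} Put $F(x)=\PP(S+b_qx\le t)$ and
$\pi=\prod_{p>q}\PP(|Z_p|<c_p)>0$, and let $D$ be given by (\ref{D}) with
$c=c_q$. Since $S,Z_q,\dots,Z_P$ are independent,
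\[
g(x)=\EE\left[F(x)\one_{E_x}+F(Z_q)\one_{E_x^c}\right]=\EE F(Z_q)+\pi D(x).
\]
We have $\EE F(Z_q)=\PP(S+b_qZ_q\le t)>0$ by non-singularity. On the other
hand, $b_q\ne0$ implies that $F(x)\to0$ as $x\to\infty$ or as $x\to-\infty$.
So $F$ is not a.e.\ constant, and by Lemma \ref{swap} neither is $g$.

Choose $x_1,x_2\in\mathcal X$ with $g(x_1)\ne g(x_2)$ and set
$\delta_0=|g(x_1)-g(x_2)|/7$. Next choose $L$ with
$\Phi(c_{q-1}-L)\le\delta_0$, and then
$\rho_0>\max_j\sigma\|R^{-1}(Le_{q-1}-x_je_q)\|$. These choices involve only
$t$, $Q$, $A$, $\sigma$, and the critical values. For large $n$, both
$\vartheta_n(x_1)$ and $\vartheta_n(x_2)$ lie in $\Theta_n$, and (\ref{approx})
yields
\begin{equation}\label{gap}
\liminf_{n\to\infty}
|G_{n,\vartheta_n(x_1),\sigma}(t)-G_{n,\vartheta_n(x_2),\sigma}(t)|
\ge5\delta_0 .
\end{equation}
Lemma \ref{twopoint} completes the proof.\eop

\section{Proofs for Sections \ref{s3} and \ref{s4}}\label{ac}

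\textbf{Proof of Theorem \ref{aic}:} Permute the regressors and the columns of
$A$ so that $i=P$. Let $\tilde\theta$ be the estimator of Section \ref{s2} with
$\cO=P-1$ and $c_P=c$. Then $T_P=T_*$ and $q^*=P$; take $\delta_0$ and $\rho_0$
from Step 3 above. Condition (\ref{cond}) gives
$P_{n,\theta,\sigma}(\bar\theta\ne\tilde\theta)\to0$, and so (\ref{cs}) implies
\begin{equation}\label{KG}
\sup_{\vartheta\in\Theta_n}
|K_{n,\vartheta,\sigma}(t)-G_{n,\vartheta,\sigma}(t)|
\le\sup_{\vartheta\in\Theta_n}
P_{n,\vartheta,\sigma}(\bar\theta\ne\tilde\theta)\to0 .
\end{equation}
Hence (\ref{gap}) holds for $K$, and Lemma \ref{twopoint} applies. Taking the
smallest $\delta_0$ and the largest $\rho_0$ over the finitely many $i$ with
$AQ^{-1}e_i\neq0$ makes the constants independent of $i$.\eop

\medskip
\textbf{Proof of Proposition \ref{sharp}:} By (\ref{KG}), which holds for any
$\rho_0$, it suffices to treat Theorem \ref{main}. We keep the notation of
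Appendix \ref{ab} and show that the range of the estimand over $\Theta_n$
contains an interval of fixed length.

First, $g$ takes infinitely many values on $\mathcal X$. Each coordinate of $S$
is either identically zero or continuously distributed. Hence $F=\one_IF_0$,
where the closed interval $I$ comes from the coordinates of the first kind and
the continuous function $F_0\geq0$ from the others. As $\EE F(Z_q)>0$, the
interval has positive length. By (\ref{D}), $D$ is continuous wherever $F$ is.
If $F$ is continuous, then $D$ is continuous and non-constant on $\R$. If not,
then $F_0$ is positive at a finite endpoint of $I$. On the open half-line
beyond that endpoint $F$ vanishes, so there $D$ is continuous, is negative near
the endpoint, and tends to zero at infinity. In both cases $g$ is continuous
and non-constant on an open interval, and the claim follows because
$\mathcal X$ is dense.

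Second, for fixed $n$ and $L$ the function
$h_n(x)=G_{n,\vartheta_n(x),\sigma}(t)$ has at most $J=k(P+1)$ discontinuities.
By (\ref{canon}), it is the probability of an event that depends on $x$ only
through the inequality $|Z_q-x|\ge c_qs$ and through at most $J$ inequalities
$v'Z\le a_0+a_1x$ with $a_1\ne0$, at most one for each order and each
coordinate of $t$. The variables $Z$ and $s$ are independent and do not involve
$x$. At a given $x$, equality in any of these inequalities therefore has
probability zero, unless $v=0$ and $x=-a_0/a_1$. The claim follows by dominated
convergence.

Now pick $x_1<\dots<x_{2J+2}$ in $\mathcal X$ with distinct values of $g$, let
$7\delta_0$ be the smallest distance between these values, and choose $L$ and
$\rho_0$ as in Step 3, using all the $x_j$. For each $n$, one of the $J+1$
disjoint intervals $[x_{2j-1},x_{2j}]$ contains no discontinuity of $h_n$. By
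(\ref{approx}), the convexity of $\Theta_n$, and the intermediate value
theorem, the range of $G_{n,\vartheta,\sigma}(t)$ over $\vartheta\in\Theta_n$
contains an interval of length $4\delta_0$ for all large $n$.

Given $m$, we can thus find $\beta_1,\dots,\beta_m\in\Theta_n$ whose estimands
are at least $4\delta_0/m$ apart. For any estimator, the $m$ events
$\{|\hat G_n(t)-G_{n,\beta_j,\sigma}(t)|\le\delta_0/m\}$ are disjoint, so one
of them has $P_{n,\theta,\sigma}$-probability at most $1/m$. For this $j$,
inequality (\ref{cs}) gives
\[
r_n(\beta_j,\delta_0/m)\ge1-\frac1m-\sqrt{\frac{e^\kappa-1}{m}} .
\]
The right-hand side tends to $1$ as $m\to\infty$.\eop

\section{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Brown, L.~D. \& M.~G. Low (1996): A constrained risk inequality with
applications to nonparametric functional estimation. \emph{Annals of
Statistics} 24, 2524--2535.

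Duchi, J.~C. \& F. Ruan (2018): A constrained risk inequality for general
losses. arXiv:1804.08116.

Le Cam, L. (1973): Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics} 1, 38--53.

Leeb, H. (2002): On a differential equation with advanced and retarded
arguments. \emph{Communications on Applied Nonlinear Analysis} 9, 77--86.
(Cited as used in Leeb and P\"otscher (2008).)

Leeb, H. (2005): The distribution of a linear predictor after model selection:
conditional finite-sample distributions and asymptotic approximations.
\emph{Journal of Statistical Planning and Inference} 134, 64--89.

Leeb, H. (2006): The distribution of a linear predictor after model selection:
unconditional finite-sample distributions and asymptotic approximations.
\emph{IMS Lecture Notes--Monograph Series} 49, 291--311.

Leeb, H. \& B.~M. P\"otscher (2006a): Performance limits for estimators of the
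risk or distribution of shrinkage-type estimators, and some general lower risk
bound results. \emph{Econometric Theory} 22, 69--97.

Leeb, H. \& B.~M. P\"otscher (2006b): Can one estimate the conditional
distribution of post-model-selection estimators? \emph{Annals of Statistics}
34, 2554--2591.

Leeb, H. \& B.~M. P\"otscher (2008): Can one estimate the unconditional
distribution of post-model-selection estimators? \emph{Econometric Theory} 24,
338--376. arXiv:0704.1584.

Levin, D.~A. \& Y. Peres (2017): \emph{Markov Chains and Mixing Times} (2nd
ed.). American Mathematical Society.

P\"otscher, B.~M. (2006): The distribution of model averaging estimators and an
impossibility result regarding its estimation. \emph{IMS Lecture
Notes--Monograph Series} 52, 113--129.

P\"otscher, B.~M. \& H. Leeb (2009): On the distribution of penalized maximum
likelihood estimators: the LASSO, SCAD, and thresholding. \emph{Journal of
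Multivariate Analysis} 100, 2065--2082.

P\"otscher, B.~M. \& U. Schneider (2009): On the distribution of the adaptive
LASSO estimator. \emph{Journal of Statistical Planning and Inference} 139,
2775--2790.

Stein, C. (1986): \emph{Approximate Computation of Expectations}. IMS Lecture
Notes--Monograph Series 7.

\endgroup

\end{document}
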